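\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\ta}{\tilde{\mathcal{A}}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\nul}{\mathcal{N}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\xl}{\mathbf{x}_{\lambda}}
\newcommand{\xr}{\mathbf{x}_{\lambda}^{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

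\begin{document}
\title{An elementary proof of the error bounds for Tikhonov regularization via two-sided randomized GSVD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-sided randomized generalized singular value decomposition (GSVD) of Xu, Shen and Bai replaces a large Tikhonov problem by a small projected one. In this paper, we give short self-contained proofs of their error bounds, with smaller constants and fewer terms. The overdetermined bound is the product of two elementary inequalities: one compares two orthogonal projections of the same vector, and the other tests the matrix on a single discarded direction. The same test removes the truncated GSVD from the underdetermined analysis. No perturbation theorem for pseudo-inverses is used. Small examples show what the bounds can and cannot say.
\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$, $L\in\R^{p\times n}$ and $\bb\in\R^m$, with $\nul(A)\cap\nul(L)=\{\mathbf 0\}$. For $\lambda>0$, Tikhonov regularization of the ill-posed system $A\bx=\bb$ leads to the problem
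\begin{equation}\label{tik}
\min_{\bx\in\R^n}\ \|A\bx-\bb\|^2+\lambda^2\|L\bx\|^2 .
\end{equation}
The matrix $\ca=[A^T,\lambda L^T]^T$ has full column rank, so the minimizer is $\xl=\ca^\dag\bd$, where $\bd=[\bb^T,\mathbf 0^T]^T$.

The GSVD of $\{A,L\}$ solves \eqref{tik} at moderate sizes \cite{H89}, and randomized range finders \cite{HMT} have been used to reach larger ones. Xiang and Zou treated the standard form in \cite{XZ13} and the general form in \cite{XZ15}. Wei, Xie and Zhang \cite{WXZ} derived relative error estimates for a randomized GSVD. Jia and Yang \cite{JY} studied a truncated randomized SVD method, and Ito and Jin \cite{IJ} estimated the distance to the true solution under source conditions.

Xu, Shen and Bai \cite{XSB} compress both the rows and the columns of $A$ to a tolerance $\epsilon$, using random test matrices $\Omega_P$ and $\Omega_Q$, and obtain an approximation $\xr$ of $\xl$. Assume $\xl\neq\mathbf 0$, and put
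\[
c=\frac{1+\sqrt5}{2},\qquad \mu=\|\ca^\dag\|,\qquad \nu=\frac{\|\bb\|}{\|\xl\|}.
\]
For $m\ge n$, their main result \cite[Theorem 5.4]{XSB} is
\begin{equation}\label{old1}
\frac{\|\xr-\xl\|}{\|\xl\|}\le \epsilon\big(c\,\xi^2\nu+\sqrt2\,\xi\mu\nu\big)+c\,\lambda\gamma_1\xi^2\nu ,
\end{equation}
where $\xi$ is a constant depending on $\lambda,A,L,\Omega_P$, and $\gamma_1$ measures the part of $L$ lost in the compression. For $m\le n$, let $\bar\sigma$ be the $(k+1)$st singular value of $A$, and let $\epsilon=\bar c_1\bar\sigma+\mathcal O(\bar\sigma^2)$ and $\lambda=\bar c_2\bar\sigma+\mathcal O(\bar\sigma^2)$. The companion result \cite[Theorem 5.6]{XSB} is
\begin{equation}\label{old2}
\frac{\|\xr-\xl\|}{\|\xl\|}\le
\mu\Big(c\bar c_1(\xi+\mu)\nu+c\bar c_2\gamma_1\mu\nu+\big(1+c\|\ca\|\mu^2\nu\big)\gamma_2\Big)\bar\sigma+\mathcal O(\bar\sigma^2),
\end{equation}
where $\xi$ and $\gamma_2\ge0$ depend on $\lambda,A,L,\Omega_P,\Omega_Q$.

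The only proofs of these bounds that we know are those of \cite{XSB}. They pass through intermediate least squares problems and apply two perturbation theorems for pseudo-inverses \cite[Theorems 3.3 and 3.4]{S77}, which go back to Wedin \cite{W73}. The proof of \eqref{old2} also uses a truncated GSVD and a comparison of ordinary and generalized singular values from \cite{H89}.

In this paper, we prove stronger forms of \eqref{old1} and \eqref{old2} without these tools. The reason for \eqref{old1} is that
\[
\|\xr-\xl\|\le\xi\|\bb\|\qquad\text{and}\qquad 1\le \xi(\epsilon+\lambda\gamma_1),
\]
the second inequality holding whenever the number of unknowns is reduced. Their product is \eqref{old1} with $c$ replaced by $1$ and the term in $\sqrt2$ deleted. We use the same $\xi$ and $\gamma_1$ as \cite{XSB} whenever the full-rank property on which the proofs there rely holds. That property can fail, and we cover this case as well.

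Section \ref{sec2} describes the reduced problem and recalls a fact about projections. Section \ref{sec3} contains the proofs. Examples follow in Section \ref{sec4}, and Section \ref{sec5} concludes.

Our notation is standard. The symbol $\|\cdot\|$ means the Euclidean or spectral norm, and $\be_i$ is the $i$th coordinate vector. A matrix $M$ has range $\ran(M)$, null space $\nul(M)$ and Moore--Penrose inverse $M^\dag$. Since $MM^\dag$ and $M^\dag M$ are the orthogonal projectors onto $\ran(M)$ and $\ran(M^T)$, we have
\begin{equation}\label{low}
\|\bw\|\le\|M^\dag\|\,\|M\bw\|\qquad\text{for all }\bw\in\ran(M^T).
\end{equation}
This covers every $\bw$ when $M$ has full column rank.

\section{Preliminaries}\label{sec2}
In this section we record what is needed from the two algorithms of \cite{XSB}. Each constructs matrices $P$ and $Q$ with orthonormal columns, having $m$ and $n$ rows respectively.

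In the overdetermined case, Steps 1 and 2 of \cite[Algorithm 5.1]{XSB} take $P$ to be a basis of $\ran(A\Omega_P)$ and $Q$ a basis of $\ran(A^TP\Omega_Q)$, each required to meet the tolerance. Thus
\begin{gather}
\ran(P)\subseteq\ran(A),\qquad \ran(Q)\subseteq\ran(A^TP),\label{incl}\\
\|(I-PP^T)A\|\le\epsilon,\qquad \|P^TA(I-QQ^T)\|\le\epsilon.\label{tolo}
\end{gather}
In the underdetermined case, Steps 1 and 2 of \cite[Algorithm 5.2]{XSB} require
\begin{equation}\label{tolu}
\|A(I-QQ^T)\|\le\epsilon,\qquad \|(I-PP^T)AQ\|\le\epsilon.
\end{equation}
As in the error analysis of \cite{XSB}, these tolerances are part of the specification of the algorithms; see also Example \ref{extol}. The distribution of the test matrices plays no role below.

In both cases, set
\[
\Pi=\begin{bmatrix}PP^T&0\\0&I_p\end{bmatrix},\qquad
\ta=\Pi\ca=\begin{bmatrix}PP^TA\\ \lambda L\end{bmatrix},\qquad
\cb=\ta QQ^T,\qquad \gamma_1=\|L(I-QQ^T)\|.
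\]
The approximate solution is by definition the minimum norm least squares solution $\xr=\cb^\dag\bd$. It lies in $\ran(\cb^T)\subseteq\ran(Q)$, so
\begin{equation}\label{proj}
\ca\xl=\ca\ca^\dag\bd\qquad\text{and}\qquad \ta\xr=\cb\xr=\cb\cb^\dag\bd .
\end{equation}
Both vectors are orthogonal projections of $\bd$. In particular, their norms are at most $\|\bd\|=\|\bb\|$.

The following classical fact is a form of Thales' theorem.

\begin{lemma}\label{thales}
If $\bu$ and $\bv$ are the orthogonal projections of $\bd$ onto two subspaces, then $\|\bu-\bv\|\le\|\bd\|$.
\end{lemma}
\begin{proof}
From $\bu^T\bd=\|\bu\|^2$ we get $\|\bu-\bd/2\|=\|\bd\|/2$. The same holds for $\bv$, and the triangle inequality gives the claim.
\end{proof}

\section{Error analysis}\label{sec3}
In this section we prove the two bounds, starting with \eqref{old1}.

\subsection{Overdetermined case}
\begin{theorem}\label{over}
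Let $P$ and $Q$ satisfy \eqref{incl} and \eqref{tolo}. Put $\xi=\|\ta^\dag\|$ if $\rank(\ta)=n$, and $\xi=\|\ta^\dag\|+\mu$ otherwise. Then
\begin{equation}\label{new1}
\frac{\|\xr-\xl\|}{\|\xl\|}\le(\epsilon+\lambda\gamma_1)\,\xi^2\nu .
\end{equation}
In particular, \eqref{old1} holds, with $\xi$ depending only on $\lambda,A,L,\Omega_P$.
\end{theorem}

\begin{proof}
If $Q$ is square, then \eqref{incl} gives $n\le\rank(P)\le\rank(A)\le n$. Hence $PP^TA=A$, $\cb=\ca$ and $\xr=\xl$. So let $Q$ have fewer than $n$ columns. It suffices to prove
\begin{equation}\label{two}
\|\xl-\xr\|\le\xi\|\bb\|\qquad\text{and}\qquad 1\le\xi(\epsilon+\lambda\gamma_1),
\end{equation}
and to multiply these inequalities.

Suppose $\rank(\ta)=n$. Since $\Pi\ca=\Pi\ta=\ta$, it follows from \eqref{low}, \eqref{proj} and Lemma \ref{thales} that
\[
\|\xl-\xr\|\le\xi\|\ta(\xl-\xr)\|=\xi\|\Pi(\ca\xl-\ta\xr)\|\le\xi\|\bb\|.
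\]
Choose a unit vector $\bz$ with $Q^T\bz=\mathbf 0$. Then $\bz=(I-QQ^T)\bz$, so
\begin{equation}\label{test}
1\le\xi\|\ta\bz\|\le\xi\big(\|P^TA\bz\|+\lambda\|L\bz\|\big)\le\xi(\epsilon+\lambda\gamma_1).
\end{equation}

Suppose $\rank(\ta)<n$. As $\xr\in\ran(Q)\subseteq\ran(A^TP)\subseteq\ran(\ta^T)$, relations \eqref{low} and \eqref{proj} give $\|\xr\|\le\|\ta^\dag\|\|\bb\|$. Adding $\|\xl\|\le\mu\|\bb\|$ proves the first inequality in \eqref{two}. For the second, a unit vector $\bz\in\nul(\ta)$ satisfies
\[
1\le\mu\|\ca\bz\|=\mu\|(\ca-\ta)\bz\|=\mu\|(I-PP^T)A\bz\|\le\xi\epsilon. \qedhere
\]
\end{proof}

\begin{remark}\label{remrank}
The proof in \cite{XSB} takes $\xi=\|\ta^\dag\|$ and asserts that $\rank(\ta)=n$ almost surely. The last paragraph of our proof is therefore not needed to recover what is proved there. It is needed for the theorem as stated, because $\rank(\ta)<n$ whenever $P$ has fewer than $\dim\nul(L)$ columns. Example \ref{exrank} shows that $\xi$ must then be changed.
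\end{remark}

\begin{remark}\label{remfree}
Suppose $\rank(\ta)=n$ and $P$ has fewer than $n$ columns, which is the situation the algorithm is designed for. Then we may choose $\bz\in\nul(P^TA)$ in \eqref{test}, since $Q^T\bz=\mathbf 0$ follows from \eqref{incl}. This gives $1\le\xi\lambda\gamma_1$, and the relative error is at most $\lambda\gamma_1\xi^2\nu$. Neither inequality in \eqref{tolo} is used, so in this situation \eqref{old1} holds even if the tolerances are missed.
\end{remark}

\subsection{Underdetermined case}
For \eqref{old2} we combine the same test vector with the usual splitting of the error in least squares perturbation theory \cite{W73,S77}. The splitting is the one-line identity \eqref{split} below.

\begin{theorem}\label{under}
Let $P$ and $Q$ satisfy \eqref{tolu}. Put $\xi=\|\ta^\dag\|$ if $\rank(\ta)=n$, and $\xi=\|\cb^\dag\|$ otherwise. Then
\begin{equation}\label{new2}
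\frac{\|\xr-\xl\|}{\|\xl\|}\le\mu\big(\epsilon(\xi+\mu)+\lambda\gamma_1\mu\big)\nu .
\end{equation}
In particular, \eqref{old2} holds, even with $c$ replaced by $1$ and $\gamma_2$ by $0$.
\end{theorem}

\begin{proof}
Let $E=\ca-\cb$ and $\br=\bd-\cb\xr$. By \eqref{proj}, $\|\br\|\le\|\bb\|$ and $\cb^T\br=\mathbf 0$. Since $\ca^\dag\ca=I$,
\begin{equation}\label{split}
\xl-\xr=\ca^\dag(\bd-\ca\xr)=\ca^\dag\br-\ca^\dag E\xr .
\end{equation}
We have $\|\xr\|\le\xi\|\bb\|$, by \eqref{low} and \eqref{proj} if $\rank(\ta)=n$, and by the definition of $\xr$ otherwise. As $\xr=QQ^T\xr$,
\[
\|\ca^\dag E\xr\|\le\mu\|(I-PP^T)AQQ^T\xr\|\le\mu\epsilon\xi\|\bb\|.
\]

It remains to show that $\|\ca^\dag\br\|\le\mu^2(\epsilon+\lambda\gamma_1)\|\bb\|$. If $Q$ is not square, a unit vector $\bz$ with $Q^T\bz=\mathbf 0$ gives $1\le\mu\|\ca\bz\|\le\mu(\epsilon+\lambda\gamma_1)$, and we multiply this by $\|\ca^\dag\br\|\le\mu\|\bb\|$. If $Q$ is square, then $\|E\|\le\epsilon$, and $\ca^\dag\br=(\ca^T\ca)^{-1}E^T\br$ has norm at most $\mu^2\epsilon\|\bb\|$.

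This proves \eqref{new2}. Substituting the expressions for $\epsilon$ and $\lambda$ in terms of $\bar\sigma$ gives \eqref{old2}.
\end{proof}

\begin{remark}
As in \cite{XSB}, the remainder in \eqref{old2} absorbs the coefficients of $\epsilon$ and $\lambda$. If $\bar c_1$ and $\bar c_2$ are chosen so that $\epsilon\le\bar c_1\bar\sigma$ and $\lambda\le\bar c_2\bar\sigma$, there is no remainder. The bound \eqref{new2} itself needs no relation between $\epsilon$, $\lambda$ and the singular values of $A$.
\end{remark}

\begin{remark}\label{remsize}
The proofs also show a limitation of these estimates. Let $Q$ have fewer than $n$ columns. We have $\mu\nu\ge1$, and in Theorem \ref{over} we have $\xi\ge\mu$, because $\|\ta\bw\|\le\|\ca\bw\|$ for all $\bw$. By \eqref{two}, the right side of \eqref{new1} is at least $1$, and that of \eqref{old1} is at least $c$. Likewise, the right side of \eqref{new2} is at least $\mu\nu\ge1$. Thus none of these bounds can certify a small relative error once the number of unknowns is reduced.
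\end{remark}

\section{Examples}\label{sec4}
In this section we examine the sharpness of the bounds and the role of the hypotheses. Nothing here is used in the proofs.

\begin{example}[sharpness]
Let $0<\epsilon\le1$, $A=\diag(1,\epsilon)$, $L=0$, $\bb=\be_2$, $P=I_2$ and $Q=\be_1$. Then \eqref{incl} and \eqref{tolo} hold, with $\xl=\be_2/\epsilon$, $\xr=\mathbf 0$, $\xi=1/\epsilon$ and $\nu=\epsilon$. Both sides of \eqref{new1} equal $1$.
\end{example}

\begin{example}[exact compression of $A$]
Let $A=\diag(1,0)$, $L=[1,-1]$, $\bb=\be_1$ and $P=Q=\be_1$. Then \eqref{incl}--\eqref{tolu} hold for every $\epsilon$, while $\xl=(1,1)^T$ and $\xr=((1+\lambda^2)^{-1},0)^T$. The relative error is at least $1/\sqrt2$ for all $\epsilon$ and $\lambda$. So these hypotheses alone cannot force it to zero.
\end{example}

\begin{example}[rank deficiency]\label{exrank}
Let $A=\diag(1,1,\delta)$, $L=0$, $\bb=\be_3$ and $0<\delta\le\epsilon=1/4$. Take any $P,Q$ satisfying \eqref{incl} and \eqref{tolo} such that $P$ has two columns, for instance $P=Q=[\be_1,\be_2]$. Since $\|\ta-\ca\|\le1/4$, the two nonzero singular values of $\ta$ are at least $3/4$. Hence $\|\xr\|\le\|\ta^\dag\|\le4/3$, whereas $\|\xl\|=\mu=1/\delta$ and $\nu=\delta$. As $\delta\to0$, the relative error tends to $1$. With $\xi=\|\ta^\dag\|$, the right side of \eqref{old1} would be at most $\sqrt2/3+4c\delta/9$, so that choice of $\xi$ fails.
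\end{example}

\begin{example}[the tolerances]\label{extol}
The range finder in \cite[Algorithm 3.1]{XSB} stops as soon as one sample has residual at most $\epsilon$, and this test can miss the tolerance. Let $A=I_2$, $L=0$, $\|\bb\|=1$ and $\epsilon=1/4$. With positive probability, the first stage returns two columns and the second returns a single column $Q$ with $|Q^T\bb|\le1/2$. Then \eqref{tolo} fails, $\xi=\mu=\nu=1$ and $\gamma_1=0$. The relative error is at least $\sqrt3/2$, which exceeds the right side $(c+\sqrt2)/4$ of \eqref{old1}.

In general, therefore, the tolerances must be read as requirements on $P$ and $Q$, here and in \cite{XSB}. The exact residual tests of \cite{MV,YGL} enforce them. With any stopping rule, \eqref{new1} and \eqref{new2} hold when $\epsilon$ is replaced by the larger of the two residual norms actually attained.
\end{example}

\section{Concluding remarks}\label{sec5}
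We have derived the error bounds of Xu, Shen and Bai, in sharper form, from elementary properties of orthogonal projections and one test vector. The argument applies to any sampling distribution and allows the row-compressed matrix $\ta$ to be rank deficient. It also shows that the accuracy reported in the experiments of \cite{XSB} is not explained by bounds of this form. An explanation has to use further information, such as the distance from $\xl$ to $\ran(Q)$.

\end{document}
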